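# Global convergence of the natural policy gradient in control randomisation and a sharp rate for degenerate controlled diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the natural policy gradient iteration on the jump intensities of a randomised continuous time control problem, with unrestricted intensities and exact policy evaluation. For a Poisson reference measure, bounded rewards and bounded nonnegative jump costs, we prove convergence to the optimal value for every constant step size. The cumulative error is determined, up to constants, by the best trade-off between reward and relative entropy. The algorithm needs no regularisation, intensity schedule or time grid.

For diffusions with bounded Lipschitz data and a compact, finite-dimensional action set, the error after $n$ iterations is $O((\log n/n)^{1/3})$. The volatility may be controlled and degenerate, and no convexity is assumed. An example shows that this rate is sharp, including the logarithm. Suitably increasing step sizes give every order below $1/2$. A threshold version of the argmax rule produces a non-randomised control with the same error bounds.

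## 1 Introduction

Reinforcement learning for continuous time stochastic control, as developed in [21] and [12], has a convergence theory in several structured cases. Policy gradient methods converge linearly for linear-quadratic problems [10], and for drift control under convexity or smallness conditions [19]. For drift control of a nondegenerate diffusion, a mirror descent flow with vanishing entropy regularisation converges without convexity [20]. Controlled volatility has been treated for a gradient flow under ellipticity and strong concavity [22], and for entropy-regularised problems [17, 23]. To our knowledge, no convergence theorem for a continuous time policy gradient iteration covers general nonconvex problems with controlled and degenerate volatility.

Control randomisation [4, 14, 9] replaces the control by a marked point process and optimises over its intensity. All policies then have equivalent laws, even when the volatility is controlled. Denkert, Pham and Warin [6] used this to derive a policy gradient formula and actor-critic algorithms. Since an optimal intensity usually does not exist, they increase the total intensity along a prescribed schedule, and they propose the argmax of the learned mark distribution as a control. They leave open whether the intensities approach the optimal value, at what rate, and whether the extracted control is nearly optimal.

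We answer these questions for the natural gradient version of their method. Let $s_n$ be the sum of the first $n$ step sizes. For constant steps of any size, and more generally under Assumption B below, we prove the following.

1. For every randomised problem with a Poisson reference measure, a bounded reward and bounded nonnegative jump costs, the cumulative error is bounded above and below in terms of
$$\mathcal E(s_n)=\inf_\lambda\{s_n\times\text{loss of }\lambda+\text{relative entropy of }\lambda\}.$$
In particular the values converge to the optimum. No Markov property is needed (Theorem 2.4).
2. For diffusions satisfying the Lipschitz Assumption C, the average error matches, up to constants and a logarithmic factor, the loss caused by a switching cost of order $1/s_n$. The extracted control satisfies the same upper bound (Theorem 3.1).
3. For regular control of such diffusions, the error is $O((\log s_n/s_n)^{1/3})$. This cannot be improved for this algorithm (Theorems 4.3 and 4.4).

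The closest earlier work is by Dong [7], who analyses a mirror descent flow on intensities, with entropy annealing, for switching between finitely many regimes. For finite Markov decision processes, the natural gradient is due to Kakade [13], and its convergence for every step size to Agarwal, Kakade, Lee and Mahajan [1]. Müller and Cayci [18] identified the corresponding flow with the path of entropy-regularised optimisers, which suggests the role of $\mathcal E$.

As in [1], we start from a performance difference identity. The discrete time argument, however, loses a factor that grows with the number of decision times, and here the intensities are unbounded as $n\to\infty$. The new step is to apply the identity to an *exponential of the optimality gap*. This produces state-dependent weights which absorb the second-order error of an explicit step, however large the intensity has become. For the exponent $1/3$ we use an estimate of Barles and Jakobsen [3].

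Our results count iterations. They do not cover Euclidean gradient steps or the approximation error of neural networks. Section 2 proves the general theorem and a weaker bound for an unbiased noisy critic. Section 3 applies the theorem to controlled diffusions, and Section 4 derives the rates and the matching example.

## 2 Natural policy gradient method for randomised problems

### 2.1 Theory background

#### 2.1.1 Randomised control problem setup

Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial. Let $\mu$ be a probability measure on a Polish space $A$. Let $\nu$ be a simple counting measure on $(0,T]\times A$ with $\mathbb F$-compensator $dt\,\mu(du)$.

A *field* is a $\mathcal P(\mathbb F)\otimes\mathcal B(A)$-measurable function $\phi_t(u)$, and we write $\langle\phi_t\rangle=\int_A\phi_t(u)\mu(du)$. Relations between fields hold $\mathbb P\otimes dt\otimes\mu$-almost everywhere.

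Let $\mathcal V$ be the set of positive fields that are bounded and bounded away from zero. For $\lambda\in\mathcal V$, the density process
$$Z_t^\lambda=\exp\Big(\int_{(0,t]\times A}\log\lambda\,d\nu-\int_0^t\langle\lambda_r-1\rangle\,dr\Big)$$
defines a probability $\mathbb P^\lambda\sim\mathbb P$ under which $\nu$ has compensator $\lambda_t(u)\,dt\,\mu(du)$. The number of points of $\nu$ has all exponential moments under each $\mathbb P^\lambda$.

**Assumption A.** The reward $\xi$ is bounded and $\mathcal F_T$-measurable. The jump cost $c$ is a bounded nonnegative field.

With $Q_t=\int_{(0,t]\times A}c\,d\nu$, set
$$J(\lambda)=\mathbb E^\lambda[\xi-Q_T],\qquad V^{\mathcal R}=\sup_{\lambda\in\mathcal V}J(\lambda).$$
The relative entropy of $\mathbb P^\lambda$ with respect to $\mathbb P$ is
$$H(\lambda)=\mathbb E^\lambda\int_0^T\langle h(\lambda_t)\rangle\,dt,\qquad h(l)=l\log l-l+1.$$
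We will use Young's inequality
$$ly\le h(l)+e^y-1\qquad(l\ge0,\ y\in\mathbb R),\tag{2.1}$$
and its consequence $l\le h(l)+2$. Define
$$\mathcal E(s)=\inf_{\lambda\in\mathcal V}\big\{s\,(V^{\mathcal R}-J(\lambda))+H(\lambda)\big\}.\tag{2.2}$$
Every $\lambda\in\mathcal V$ has finite entropy, so $\mathcal E(s)/s\to0$ as $s\to\infty$.

**Remark 2.1.** Neither $V^{\mathcal R}$ nor $\mathcal E$ changes if bounded fields $\lambda\ge0$ are admitted. Indeed, $J(\lambda+\varepsilon)\to J(\lambda)$ and $H(\lambda+\varepsilon)\to H(\lambda)$ by dominated convergence.

The setting includes path-dependent problems [9]. It also includes partially observed problems with bounded reward, as in [2]: let $\mathbb F$ be generated by $\nu$ and the observations, and let $\xi$ be the conditional expectation of the reward given $\mathcal F_T$.

#### 2.1.2 Natural gradient representation

For a bounded càdlàg adapted process $\Phi$, let $\widehat\Phi$ be the field such that
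$$\mathbb E\int\phi_t(u)\,\Phi_t\,\nu(dt,du)=\mathbb E\int\phi_t(u)\,\widehat\Phi_t(u)\,\nu(dt,du)$$
for all bounded fields $\phi$. Thus $\widehat\Phi_t(u)$ is the expected value of $\Phi$ just after a jump with mark $u$. It is a conditional expectation under the finite measure $\mathbb P(d\omega)\nu(\omega;dt,du)$, so it is linear and monotone in $\Phi$; see [11, Chapter III, §3c]. It is the same under every $\mathbb P^\lambda$, because at a jump $Z^\lambda_t=Z^\lambda_{t-}\lambda_t(u)$, which is a field.

Define
$$J_t^\lambda=\mathbb E^\lambda[\xi-Q_T+Q_t\mid\mathcal F_t],\qquad Y_t=\operatorname*{ess\,sup}_{\lambda\in\mathcal V}J^\lambda_t,\qquad G^\lambda=\widehat{J^\lambda}-J^\lambda_{-}-c.$$
All three are bounded. The field $G^\lambda$ is the *advantage* of a jump.

**Lemma 2.2.** *Let Assumption A hold and let $\lambda,\lambda'\in\mathcal V$.*

(i) *The process $J^\lambda-Q-\int_0^\cdot\langle(\lambda'-\lambda)G^\lambda\rangle\,dr$ is a square-integrable $\mathbb P^{\lambda'}$-martingale. Consequently,*
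$$J_t^{\lambda'}-J_t^\lambda=\mathbb E^{\lambda'}\Big[\int_t^T\langle(\lambda'_r-\lambda_r)G_r^\lambda\rangle\,dr\,\Big|\,\mathcal F_t\Big].\tag{2.3}$$

(ii) *$Y$ has a càdlàg version. There is a predictable nondecreasing process $K^\lambda$, with $K_0^\lambda=0$, such that $Y-Q+K^\lambda$ is a square-integrable $\mathbb P^\lambda$-martingale. Moreover,*
$$\mathbb E^\lambda[K_T^\lambda]=V^{\mathcal R}-J(\lambda),\qquad \widehat Y\le Y_-+c.$$

*Proof.* (i) The density of $\mathbb P^{\lambda'}$ with respect to $\mathbb P^\lambda$ is the stochastic exponential of
$$\int(\lambda'/\lambda-1)\,(d\nu-\lambda\,dt\,d\mu).$$
The predictable covariation of this martingale with the $\mathbb P^\lambda$-martingale $J^\lambda-Q$ is $\int\langle(\lambda'-\lambda)G^\lambda\rangle\,dr$. Girsanov's theorem gives a local martingale, whose supremum is square-integrable because $Q_T$ is. Since $J_T^\lambda=\xi$, (2.3) follows.

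(ii) The class $\mathcal V$ is stable under pasting. The usual dynamic programming argument, as in [8], therefore shows that $Y-Q$ is a supermartingale under every $\mathbb P^\lambda$. Its right-continuous regularisation lies below it and still dominates every $J^\lambda-Q$, so it is a version. The Doob–Meyer decomposition gives $K^\lambda$, and $Y_T=\xi$ gives its expectation.

Put $\chi=\widehat Y-Y_--c$. The computation in (i) shows that
$$K^\lambda=K^1-\int_0^\cdot\langle(\lambda-1)\chi\rangle\,dr.$$
Taking $\lambda=1+m\mathbf 1_{\{\chi>0\}}$ gives $m\int_0^T\langle\chi^+\rangle\,dr\le K^1_T$ for every $m$. Hence $\chi\le0$. ∎

By (2.3), the derivative of $J(\lambda e^{\varepsilon\phi})$ at $\varepsilon=0$ is $\mathbb E^\lambda\int\phi\,G^\lambda\,d\nu$. In the Markovian case this is the policy gradient formula of [6]. The Fisher information in the direction $\phi$ is $\mathbb E^\lambda\int\phi^2\,d\nu$. The natural gradient with respect to $\log\lambda$ is therefore $G^\lambda$ itself.

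### 2.2 Convergence of the algorithm

> **Algorithm 1: Natural policy gradient on intensities**
>
> **Input:** step sizes $\eta_k>0$. Set $\lambda^0=1$.
>
> For $k=0,1,\dots$, evaluate $J^k=J^{\lambda^k}$ and $G^k=G^{\lambda^k}$, and update
> $$\lambda^{k+1}=\lambda^k\exp(\eta_kG^k).$$

By induction, every iterate belongs to $\mathcal V$. Write
$$s_n=\sum_{k<n}\eta_k,\qquad S_n=\sum_{k<n}\eta_k\big(V^{\mathcal R}-J(\lambda^k)\big).$$

The field $(\lambda^{k+1}-\lambda^k)G^k$ is nonnegative, so (2.3) gives $J^{k+1}\ge J^k$. Introduce the gaps before and after a jump,
$$D^k=Y-J^k,\qquad \widetilde D^k=Y_--\widehat{J^k}+c.$$
They satisfy
$$G^k=D^k_--\widetilde D^k.\tag{2.4}$$
Both gaps are nonincreasing in $k$. Both are nonnegative, the second by Lemma 2.2(ii).

Let $B_k$ be a constant that bounds both gaps. Since $Y\le\|\xi\|_\infty$ and $J^k\ge J^0\ge-\|\xi\|_\infty-T\|c\|_\infty$, one may always take
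$$B_k=B:=2\|\xi\|_\infty+(1+T)\|c\|_\infty.$$
Set
$$\Gamma_n=\eta_0B_0+\sum_{k=1}^{n-1}(\eta_k-\eta_{k-1})^+B_k.$$

**Assumption B.** $s_n\to\infty$ and $\sup_n\Gamma_n<\infty$.

This holds for constant steps of any size, and for every nonincreasing, nonsummable schedule. In both cases $\Gamma_n\le\eta_0B$.

The main estimate rests on an inequality for real sequences. Its bound does not involve the number of steps or the size of the iterates.

**Lemma 2.3.** *Let $(a_k)_{k<n}$ and $(b_k)_{k<n}$ be nonincreasing sequences in $[0,\Gamma]$. Set $l_0=1$ and $l_{k+1}=l_ke^{a_k-b_k}$. Then, for all $l\ge0$,*
$$\sum_{k<n}e^{a_k}(l-l_k)(a_k-b_k)\le4(1+\Gamma)e^\Gamma\,(h(l)+1).$$

*Proof.* On $[0,\Gamma]^2$ define
$$\Psi(a,b)=\Big(\int_0^1e^{-ra-(1-r)b}\,dr\Big)^{-1}.$$
Direct integration gives
$$e^a(a-b)=\Psi(a,b)\,(e^{a-b}-1).\tag{2.5}$$
We have $1\le\Psi\le e^\Gamma$ and $\partial_b\Psi\ge0$. With $\varepsilon=\frac12e^{-2\Gamma}$, we also have
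$$\partial_a\Psi=\Psi^2\int_0^1r\,e^{-ra-(1-r)b}\,dr\ge\tfrac12e^{-\Gamma}\ge\varepsilon e^a.$$

For $k<n$ put $w_k=e^{a_k}$ and $\psi_k=\Psi(a_k,b_k)$, and put $w_n=\psi_n=0$. For $1\le k\le n$,
$$p_k:=w_{k-1}-w_k\ge0,\qquad \psi_{k-1}-\psi_k\ge\varepsilon p_k.$$
For $k<n$ this follows from the derivative bounds, and for $k=n$ from $\Psi\ge1\ge\varepsilon e^\Gamma$.

Summation by parts gives
$$\sum_{k<n}w_k(a_k-b_k)=\sum_{k=1}^np_k\log l_k.$$
Using (2.5) first, it also gives
$$\sum_{k<n}w_kl_k(a_k-b_k)=\sum_{k<n}\psi_k(l_{k+1}-l_k)=\sum_{k=1}^n(\psi_{k-1}-\psi_k)l_k-\psi_0\ge\varepsilon\sum_{k=1}^np_kl_k-e^\Gamma.$$
The sum in the statement is therefore at most
$$e^\Gamma+\sum_{k=1}^np_k\,(l\log l_k-\varepsilon l_k).$$
For every $y>0$,
$$l\log y-\varepsilon y\le l\log(l/\varepsilon)-l\le h(l)+(2\Gamma+1)l\le(2\Gamma+2)h(l)+4\Gamma+2.$$
Since $\sum_kp_k=w_0\le e^\Gamma$, the claim follows. ∎

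**Theorem 2.4.** *Let Assumption A hold. For any step sizes, $J(\lambda^n)$ is nondecreasing, and for all $n\ge1$,*
$$\mathcal E(s_n)\;\le\; s_n\big(V^{\mathcal R}-J(\lambda^n)\big)+H(\lambda^n)\;\le\; S_n\;\le\;4(1+\Gamma_n)e^{\Gamma_n}\big(\mathcal E(s_n)+T\big).\tag{2.6}$$
*If Assumption B also holds, then $J(\lambda^n)\uparrow V^{\mathcal R}$.*

*Proof.* Monotonicity was shown above, and the first inequality is the definition of $\mathcal E$.

*Second inequality.* From the update and from $x\le e^x-1$,
$$\sum_{k<n}\eta_kG^k=\log\lambda^n,\qquad \sum_{k<n}\eta_k\lambda^kG^k\le\lambda^n-1.\tag{2.7}$$
Hence (2.3) gives
$$\sum_{k<n}\eta_k\big(J(\lambda^n)-J(\lambda^k)\big)\ge\mathbb E^{\lambda^n}\int_0^T\langle\lambda^n\log\lambda^n-\lambda^n+1\rangle\,dt=H(\lambda^n).$$
The left side equals $S_n-s_n(V^{\mathcal R}-J(\lambda^n))$.

*Third inequality.* Fix $\lambda\in\mathcal V$. For $k<n$ set
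$$r_k=\sum_{j=k+1}^{n-1}(\eta_j-\eta_{j-1})^+B_j,\qquad a_k=\eta_kD^k_-+r_k,\qquad b_k=\eta_k\widetilde D^k+r_k.$$
Since $0\le D^k\le D^{k-1}$ and $D^k\le B_k$,
$$\eta_kD^k\le\eta_{k-1}D^{k-1}+(\eta_k-\eta_{k-1})^+B_k.$$
The same holds for $\widetilde D^k$. Thus $(a_k)$ and $(b_k)$ are nonincreasing and lie in $[0,\Gamma_n]$. By (2.4), $a_k-b_k=\eta_kG^k$.

By Lemma 2.2, there is a square-integrable $\mathbb P^\lambda$-martingale $M^k$ such that
$$dD^k_t=dM^k_t-dK^\lambda_t-\langle(\lambda_t-\lambda^k_t)G^k_t\rangle\,dt,\qquad D^k_T=0.$$
Consider the convex function $\varphi_k(x)=e^{r_k}(e^{\eta_kx}-1)$. It satisfies
$$\varphi_k(0)=0,\qquad \varphi_k(x)\ge\eta_kx\ \ (x\ge0),\qquad \varphi_k'(D^k_-)=\eta_ke^{a_k}\le\eta_ke^{\Gamma_n}.$$
By convexity, the second-order and jump corrections in Itô's formula are nonnegative. Therefore
$$-\varphi_k(D_0^k)\ge\int_{(0,T]}\varphi_k'(D^k_{t-})\,dD^k_t.$$
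The integrand is bounded, so taking expectations yields
$$\eta_kD_0^k\le\eta_ke^{\Gamma_n}\,\mathbb E^\lambda[K^\lambda_T]+\mathbb E^\lambda\int_0^T\big\langle e^{a_k}(\lambda-\lambda^k)(a_k-b_k)\big\rangle\,dt.$$

Sum over $k<n$, and apply Lemma 2.3 at each $(\omega,t,u)$ with $l=\lambda_t(u)$ and $l_k=\lambda_t^k(u)$. This gives
$$S_n\le e^{\Gamma_n}s_n\big(V^{\mathcal R}-J(\lambda)\big)+4(1+\Gamma_n)e^{\Gamma_n}\big(H(\lambda)+T\big).$$
Taking the infimum over $\lambda$ proves (2.6). Convergence follows from $\mathcal E(s)/s\to0$. ∎

The algorithm has no entropy penalty. Nevertheless, by (2.6), its $n$-th iterate solves the penalised problem (2.2) at $s=s_n$, up to a constant factor and an additive constant.

### 2.3 Actor-critic algorithm with a noisy critic

Suppose that $c=0$ and that $G^k$ is replaced by an estimate $\check G^k$. We require $\check G^k$ to be a field depending measurably on independent seeds $\zeta_0,\dots,\zeta_k$. It must satisfy $|\check G^k|\le L$ and have mean $G^{\lambda^k}$ given $\zeta_0,\dots,\zeta_{k-1}$. In a Markovian problem, an example is the difference of two simulated returns, one with the jump and one without.

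Monotonicity may now fail. We use the linearised update
$$\lambda^0=1,\qquad\lambda^{k+1}=\lambda^k(1+\eta\check G^k),$$
which is the "Prod" rule of [5]. Write $\mathbf E$ for expectation over the seeds.

**Proposition 2.5.** *Let Assumption A hold with $c=0$, and let the critic be as above. For $\eta=1/(2L\sqrt n)$ and $s=n\eta$,*
$$\frac1n\sum_{k<n}\mathbf E\big[V^{\mathcal R}-J(\lambda^k)\big]\le\frac{5}{4s}\big(\mathcal E(s)+T\big).$$

*Proof.* Fix $\lambda\in\mathcal V$. We have $\eta\lambda^k\check G^k=\lambda^{k+1}-\lambda^k$, and $x\le\log(1+x)+x^2$ for $|x|\le1/2$. With (2.1), this gives
$$\eta\sum_{k<n}(\lambda-\lambda^k)\check G^k\le\lambda\log\lambda^n+\frac\lambda4-\lambda^n+1\le h(\lambda)+\frac\lambda4\le\frac54h(\lambda)+\frac12.$$
Under $\mathbf E$ we may replace $\check G^k$ by $G^{\lambda^k}$, because $\lambda^k$ depends only on earlier seeds. Integrate under $\mathbb P^\lambda\otimes dt\otimes\mu$, use (2.3), and minimise over $\lambda$. ∎

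## 3 Application to stochastic control problems

We now consider
$$dX^\alpha_t=b(t,X_t^\alpha,\alpha_t)\,dt+\sigma(t,X^\alpha_t,\alpha_t)\,dW_t,\qquad X^\alpha_0=x_0\in\mathbb R^d,$$
with reward
$$\mathrm J(\alpha)=\mathbb E\Big[g(X_T^\alpha)+\int_0^Tf(t,X_t^\alpha,\alpha_t)\,dt-\sum_{t\le T}c(\alpha_{t-},\alpha_t)\Big].$$

**Assumption C.**

- (C1) $(A,\mathrm d)$ is a compact metric space. For some $\mu_0>0$ and $q\ge0$, every ball of radius $\rho\le1$ has $\mu$-measure at least $\mu_0\rho^q$.
- (C2) The functions $b,\sigma,f,g$ are bounded, Lipschitz in $(x,a)$ and $1/2$-Hölder in $t$.
- (C3) The cost $c\ge0$ is Lipschitz, $c(a,a)=0$, and $c(a,a'')\le c(a,a')+c(a',a'')$.

Condition (C1) holds for finite sets and for convex bodies, with the uniform distribution. Regular control is the case $c=0$.

A *switching control* is an $\mathbb F^W$-adapted, right-continuous, piecewise constant process $\alpha$, with $\alpha_{0-}=a_0$, whose number of switches $N(\alpha)$ is integrable. For $\kappa\ge0$, taking suprema over switching controls, set
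$$V^\kappa=\sup_\alpha\big\{\mathrm J(\alpha)-\kappa\,\mathbb E[N(\alpha)]\big\},\qquad V=V^0,\qquad \ell(\kappa)=V-V^\kappa.$$
Thus $\ell(\kappa)$ is the loss caused by an additional cost $\kappa$ per switch. When $c=0$, $V$ is also the value over all progressively measurable controls; see Lemma 4.2.

For the randomised problem, let $\mathbb F$ be generated by $W$ and an independent Poisson measure $\nu$. Let $I$ start from $a_0$ and jump to the marks of $\nu$, and let $X=X^I$. Take
$$\xi=g(X_T)+\int_0^Tf(t,X_t,I_t)\,dt,\qquad c_t(u)=c(I_{t-},u).$$
Assumption A holds, and $W$ is an $\mathbb F$-Brownian motion under every $\mathbb P^\lambda$.

We use the standard facts that the value function $V(t,x,a)$ is continuous, satisfies the dynamic programming principle, and is unchanged by enlarging the filtration while keeping $W$ Brownian (cf. [15]). They give
$$Y_t\le\int_0^tf(r,X_r,I_r)\,dr+V(t,X_t,I_t),\qquad V^{\mathcal R}\le V.\tag{3.1}$$

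The iterates of Algorithm 1 are Markovian and do not depend on the starting point. Let $J^k(t,x,a)$ be the reward of $\lambda^k$ from $(t,x,a)$, and let $U_n=\sum_{k<n}\eta_kJ^k$. Then
$$G^k(u|t,x,a)=J^k(t,x,u)-J^k(t,x,a)-c(a,u),$$
$$\log\lambda^n(u|t,x,a)=U_n(t,x,u)-U_n(t,x,a)-s_nc(a,u).\tag{3.2}$$
If $X^a$ is the diffusion started from $(t,x)$ with constant action $a$, conditioning on the first jump gives the policy evaluation equation
$$J^k(t,x,a)=\mathbb E\Big[g(X^a_T)+\int_t^T\big(f+\langle\lambda^kG^k\rangle\big)(r,X^a_r,a)\,dr\Big].\tag{3.3}$$
For given $\lambda^k$, this is a linear equation for $J^k$. Picard iteration converges uniformly to its unique bounded solution and preserves continuity. By induction, all $J^k$ and $\lambda^k$ are bounded and continuous.

Applying the argmax of $\lambda^n$ at every instant gives a discontinuous feedback, for which a degenerate equation may have no solution. We therefore add a threshold.

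> **Algorithm 2: Extraction of a non-randomised control $\alpha^n$**
>
> Keep the current action $a$ until the first time at which $\max_u\lambda^n(u|t,X^{\alpha^n}_t,a)\ge2$.
>
> Switch to a maximiser $u$, chosen by a Borel selection, and repeat.

Below, $C$ denotes constants that depend only on the data and on an upper bound for $\Gamma_n$. All estimates hold, with the same constants, from every starting point $(t,x,a)$.

**Theorem 3.1.** *Let Assumption C hold. Then $V^{\mathcal R}=V$, and*
$$\mathcal E(s)\le C\Big(1+s\,\ell\Big(\frac{\log s}s\Big)\Big)\qquad(s\ge2).\tag{3.4}$$
*The process $\alpha^n$ is a switching control, and*
$$s_n\big(V-\mathrm J(\alpha^n)\big)+\tfrac12\mathbb E[N(\alpha^n)]\le S_n+T.\tag{3.5}$$
*Consequently, whenever $s_n\ge2$,*
$$s_n\,\ell\Big(\frac1{2s_n}\Big)-T\;\le\;S_n\;\le\;C\Big(1+s_n\,\ell\Big(\frac{\log s_n}{s_n}\Big)\Big).\tag{3.6}$$

*Proof. Step 1: imitating a switching control.* Approximation of controls by point processes is a standard part of the randomisation method [9]. Here we need to bound its entropy.

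Fix a switching control $\alpha$ with $N$ switches, and fix $\rho\in(0,1]$ and $M\ge1$. Let $O_t$ be the closed ball of radius $\rho$ around $\alpha_{t-}$, and set
$$\lambda_t(u)=\frac{M}{\mu(O_t)}\,\mathbf 1_{\{I_{t-}\notin O_t\}}\mathbf 1_{\{u\in O_t\}}.$$
This field is bounded by $M/(\mu_0\rho^q)$, so Remark 2.1 allows us to use it. The law of $(W,\alpha,X^\alpha)$ is the same under $\mathbb P^\lambda$ and $\mathbb P$.

Under $\mathbb P^\lambda$, every jump puts $I$ in the current ball, and no further jump occurs until $\alpha$ switches. Since $I_0=\alpha_{0-}$, the number $N'$ of jumps is at most $N$. Hence
$$M\,\mathbb E^\lambda\int_0^T\mathbf 1_{\{I_{t-}\notin O_t\}}\,dt=\mathbb E^\lambda[N']\le\mathbb E[N].$$
It follows that
$$\mathbb E^\lambda\int_0^T\mathrm d(I_t,\alpha_t)^2\,dt\le C\big(\rho^2+\mathbb E[N]/M\big).$$
By the Burkholder–Davis–Gundy and Gronwall inequalities, the same bound holds for $\mathbb E^\lambda\sup_t|X_t-X_t^\alpha|^2$.

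Let $t_1<t_2<\cdots$ be the jump times of $I$, and let $t_0=0$. The $j$-th jump costs at most $c(\alpha_{t_{j-1}-},\alpha_{t_j-})+C\rho$. By (C3), the total cost of $I$ is at most that of $\alpha$ plus $C\rho N$. Thus
$$J(\lambda)\ge\mathrm J(\alpha)-C\Big(\rho\,(1+\mathbb E[N])+\sqrt{\mathbb E[N]/M}\Big).$$
Since $h(l)\le l\log l+1$, we also have
$$H(\lambda)\le T+\mathbb E[N]\log\frac M{\mu_0\rho^q}.$$

Letting $\rho\to0$ and $M\to\infty$ shows that $V^{\mathcal R}\ge V$, so the two values agree by (3.1). Choosing instead $\rho=1/s$ and $M=s^2$ gives
$$\mathcal E(s)\le s\,(V-\mathrm J(\alpha))+C+C\,\mathbb E[N]\log s.$$
Minimising over $\alpha$ proves (3.4).

*Step 2: the extracted control.* By (3.2) and (C3), immediately after a switch to a maximiser all intensities are at most $1$. By continuity, the switching times $\tau_1<\tau_2<\cdots$ are strictly increasing. No switch occurs at $T$, because $U_n(T,x,a)=s_ng(x)$. Put $\tau_j=\infty$ if there is no $j$-th switch.

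By (3.3), while an action $a$ is held, the process
$$U_n(t,X_t^{\alpha^n},a)+\int^t\Big(s_nf+\sum_{k<n}\eta_k\langle\lambda^kG^k\rangle\Big)(r,X_r^{\alpha^n},a)\,dr$$
is a martingale. Before the next switch, (2.7) bounds the sum in the integrand by $\langle\lambda^n\rangle-1\le1$. At a switch from $a$ to $u$, (3.2) shows that $U_n$ increases by at least $s_nc(a,u)+\log2$.

Write $N=N(\alpha^n)$ and $\theta=\tau_m\wedge T$. Optional stopping gives
$$\mathbb E\Big[U_n(\theta,X^{\alpha^n}_\theta,\alpha^n_\theta)+s_n\int_0^\theta f(t,X_t^{\alpha^n},\alpha_t^n)\,dt-s_n\sum_{t\le\theta}c(\alpha^n_{t-},\alpha^n_t)\Big]\ge U_n(0,x_0,a_0)+\tfrac12\mathbb E[N\wedge m]-T.$$
The left side is bounded above uniformly in $m$, so $\mathbb E[N]<\infty$. Letting $m\to\infty$ yields
$$s_n\mathrm J(\alpha^n)\ge U_n(0,x_0,a_0)+\tfrac12\mathbb E[N]-T.$$
Since $U_n(0,x_0,a_0)=s_nV-S_n$, this is (3.5).

The lower bound in (3.6) follows from (3.5) and the definition of $\ell$. The upper bound follows from (3.4) and Theorem 2.4. ∎

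**Remark 3.2.** The function $\ell$ is concave and $\ell(0)=0$. Hence $\ell(\log s/s)\le2(\log s)\,\ell(1/(2s))$ for $s\ge2$. For each individual problem, (3.6) therefore determines the cumulative error up to constants and one logarithm.

## 4 Convergence rates for switching and regular control problems

### 4.1 Optimal switching problem

**Corollary 4.1.** *Let Assumptions B and C hold. Suppose that $A$ is finite and $c(a,u)>0$ for $a\ne u$. Then, for $s_n\ge2$, both $V-J(\lambda^n)$ and $V-\mathrm J(\alpha^n)$ are at most $C\log s_n/s_n$.*

*Proof.* Rewards are bounded and costs are bounded away from zero. Every control with $\mathrm J(\alpha)\ge V-1$ therefore has $\mathbb E[N(\alpha)]\le C$, and so $\ell(\kappa)\le C\kappa$. Apply (2.6), (3.5) and (3.6). ∎

### 4.2 Regular control problem

The next estimate is due to Barles and Jakobsen [3] for finite switching systems. We include their argument, which uses Krylov's shaking of the coefficients [16], because we need it for a compact set of modes.

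**Lemma 4.2.** *Let Assumption C hold with $c=0$. For $\kappa\in(0,1]$, every progressively measurable $A$-valued control $\alpha$ satisfies $\mathrm J(\alpha)\le V^\kappa+C\kappa^{1/3}$. In particular, $V$ is the value of the regular control problem, and $\ell(\kappa)\le C\kappa^{1/3}$.*

*Proof.* Let $\varepsilon=\kappa^{1/3}$, and extend the data constantly in time outside $[0,T]$. Consider the switching problem with cost $\kappa$ and an additional, cost-free progressive control $\zeta$ with values in $\Sigma=[0,\varepsilon^2]\times\{y\in\mathbb R^d:|y|\le\varepsilon\}$. In this problem, $b,\sigma,f$ are evaluated at $(t,X_t)+\zeta_t$. Let $v(t,x,a)$ be its value, for $t\le T$.

Standard stability estimates show that $v$ is Lipschitz in $x$, uniformly in $\kappa$, and that $v(0,x_0,a_0)\le V^\kappa+C\varepsilon$. An immediate switch shows that
$$|v(\cdot,a)-v(\cdot,a')|\le\kappa.\tag{4.1}$$
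By (4.1), any gain from changing the mode during $[t,t']$ is offset by the switching costs. The dynamic programming principle therefore gives
$$|v(t,x,a)-v(t',x,a)|\le C|t-t'|^{1/2}.$$

Let $\varrho_\varepsilon$ be a parabolically rescaled smooth probability density supported in $\Sigma$, and define
$$v^a_\varepsilon(z)=\int v(z-\zeta,a)\,\varrho_\varepsilon(\zeta)\,d\zeta,\qquad z=(t,x).$$
Then $|v_\varepsilon^a-v(\cdot,a)|\le C\varepsilon$.

For constant $a$ and $\zeta$, the process $(t,X^a_t)-\zeta$ follows the shaken dynamics. Hence
$$v\big((t,X_t^a)-\zeta,a\big)+\int^tf(r,X_r^a,a)\,dr$$
is a supermartingale. Averaging over $\zeta$ and applying Itô's formula gives $\mathcal L^av_\varepsilon^a+f(\cdot,a)\le0$, where $\mathcal L^a$ is the space-time generator of $X^a$.

By (4.1), the first time derivative and the first two space derivatives of $v_\varepsilon^a-v_\varepsilon^{a_0}$ are bounded by $C\kappa/\varepsilon^2=C\varepsilon$. Therefore
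$$\mathcal L^av_\varepsilon^{a_0}+f(\cdot,a)\le C\varepsilon\quad\text{for all }a,\qquad v_\varepsilon^{a_0}(T,\cdot)\ge g-C\varepsilon.$$
Itô's formula along $X^\alpha$ now gives $\mathrm J(\alpha)\le v_\varepsilon^{a_0}(0,x_0)+C\varepsilon\le V^\kappa+C\varepsilon$. ∎

**Theorem 4.3.** *Let Assumption C hold with $c=0$.*

(i) *Under Assumption B, for $s_n\ge2$ and uniformly in the starting point,*
$$\max\big\{V-J(\lambda^n),\;V-\mathrm J(\alpha^n)\big\}\le C\Big(\frac{\log s_n}{s_n}\Big)^{1/3}.\tag{4.2}$$
*Moreover, $H(\lambda^n)$ and $\mathbb E[N(\alpha^n)]$ are at most $Cs_n^{2/3}(\log s_n)^{1/3}$. For every constant step size, the error is thus $O((\log n/n)^{1/3})$.*

(ii) *Let $0<\beta<1/2$ and $\eta_k=\eta(k+1)^\beta$. If $\eta>0$ is small enough, depending on $\beta$ and the data, then Assumption B holds. Both errors in (4.2) are then $O(n^{-(1+\beta)/3}(\log n)^{1/3})$.*

*Proof.* (i) Lemma 4.2 and (3.6) give $S_n\le Cs_n^{2/3}(\log s_n)^{1/3}$. Apply (2.6) and (3.5). For a fixed $n$, this argument uses only a bound on $\Gamma_n$.

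(ii) Since $c=0$, the function $V(t,x,a)=V(t,x)$ does not depend on $a$. By (3.1), we may take
$$B_k=\sup_{t,x,a}\big(V(t,x)-J^k(t,x,a)\big)$$
for all starting points. These numbers are bounded by a constant $B$ that depends only on the data.

Choose $\gamma$ with $\beta/(1+\beta)<\gamma<1/3$, which is possible because $\beta<1/2$. Suppose that $\Gamma_n\le1$, and let $1\le k\le n$. Then $\Gamma_k\le1$, and
$$B_k\le Cs_k^{-\gamma},$$
with $C$ independent of $\eta$. This follows from (i) if $s_k\ge2$, and from $B_k\le B$ otherwise.

We have $s_k\ge\eta k^{1+\beta}/2$ and $\eta_k-\eta_{k-1}\le\eta k^{\beta-1}$. Hence
$$\Gamma_{n+1}\le\eta B+C\eta^{1-\gamma}\sum_{k\ge1}k^{\beta-1-(1+\beta)\gamma}.$$
The series converges, so the right side is at most $1$ when $\eta$ is small. For such $\eta$ we also have $\Gamma_1\le\eta B\le1$. By induction, $\Gamma_n\le1$ for all $n$, and (i) applies with $s_n$ of order $n^{1+\beta}$. ∎

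For the same problems, Proposition 2.5, (3.4) and Lemma 4.2 give an expected average error of $O(n^{-1/6}(\log n)^{1/3})$ with a bounded unbiased critic. We do not claim that this last rate is sharp.

### 4.3 A tracking model

Let $T=1$ and $X=W$, a one-dimensional Brownian motion. Let $A=\mathbb R/\mathbb Z$, with the uniform measure $\mu$ and the circular distance $\mathrm d$. Take
$$f(x,a)=-\mathrm d(x,a),\qquad g=0,\qquad c=0,$$
where $x$ is read modulo $1$. Assumption C holds. The control $\alpha=W$ shows that $V=0$.

**Theorem 4.4.** *In this model, for any step sizes satisfying Assumption B, there is $c_1>0$ such that, for all large $n$,*
$$V-J(\lambda^n)\ge c_1\Big(\frac{\log s_n}{s_n}\Big)^{1/3}.$$

*Proof.* We first bound the loss of an arbitrary $\lambda\in\mathcal V$ in terms of its entropy. Fix an integer $m\ge2$, and put $\delta=1/m$ and $t_j=j\delta$. Call a point $(t,u)$ of $\nu$ with $t\in(t_j,t_{j+1}]$ *useful* if $\mathrm d(W_{t_j},u)\le\sqrt\delta$. Let $N^*$ be the number of useful points.

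Suppose that $(t_j,t_{j+1}]$ contains no useful point. At each time $t$ in this interval, either $I_t=I_{t_j}$ or $\mathrm d(W_{t_j},I_t)>\sqrt\delta$. Therefore
$$\mathrm d(W_t,I_t)\ge R_t:=\min\Big\{\mathrm d(W_t,I_{t_j}),\;\big(\sqrt\delta-|W_t-W_{t_j}|\big)^+\Big\}.$$
Define $R$ by this formula on every interval. Since $R_t\le\sqrt\delta$, we have on every path
$$\int_0^1\mathrm d(W_t,I_t)\,dt\ge\int_0^1R_t\,dt-\delta^{3/2}N^*.\tag{4.3}$$

Let $t\in[t_j+\delta/2,t_{j+1}]$. Under $\mathbb P^\lambda$, the increment $W_t-W_{t_j}$ is independent of $\mathcal F_{t_j}$. Its density on $[-\sqrt\delta/2,\sqrt\delta/2]$ is at least a universal constant times $\delta^{-1/2}$. At least half of this interval, in length, consists of points $y$ with $\mathrm d(W_{t_j}+y,I_{t_j})\ge\sqrt\delta/4$. For these increments, $R_t\ge\sqrt\delta/4$. Hence, for a universal $c_0>0$,
$$\mathbb E^\lambda\int_0^1R_t\,dt\ge c_0\sqrt\delta.\tag{4.4}$$

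The set of useful marks is predictable and has $\mu$-measure at most $2\sqrt\delta$. Apply (2.1) with $y=\log m$ on this set and $y=0$ outside it. This gives
$$(\log m)\,\mathbb E^\lambda[N^*]\le H(\lambda)+2\sqrt m.$$
Together with (4.3) and (4.4), we obtain
$$V-J(\lambda)\ge\frac1{\sqrt m}\Big(c_0-\frac{H(\lambda)+2\sqrt m}{m\log m}\Big).\tag{4.5}$$

Now take $\lambda=\lambda^n$. By Theorem 4.3, $H(\lambda^n)\le Cs_n^{2/3}(\log s_n)^{1/3}$. Choose
$$m=\big\lceil L\,(s_n/\log s_n)^{2/3}\big\rceil$$
for a constant $L$. For large $n$ we have $\log m\ge\frac12\log s_n$, so the fraction inside the parentheses in (4.5) is at most $2C/L+o(1)$. If $L>4C/c_0$, then $V-J(\lambda^n)\ge c_0/(2\sqrt m)$ for all large $n$, which proves the claim. ∎
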